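# A Switch-Off Criterion for the Safeguard in the Inertial Extragradient Method for Strongly Pseudomonotone, Hypomonotone Equilibrium Problems, with Application to Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial extragradient method of Rehman et al. combines vanishing stepsizes $\xi_n$ with a safeguard, which lowers the inertial parameter $\theta\in(0,1)$ whenever the inertial step would be longer than a summable tolerance $\epsilon_n$. We ask whether this safeguard ever stops intervening. We assume regular parameter sequences and a $\gamma$-strongly pseudomonotone Lipschitz-type bifunction that is also hypomonotone. Hypomonotonicity is automatic for Lipschitz variational inequalities. Put $S_n=\sum_{k<n}\xi_k$. For square-summable stepsizes, the safeguard acts only finitely often, for every problem and all starting points, if and only if $\sum_n\epsilon_ne^{\gamma S_n}=\infty$. The worst-case error then has exact order $e^{-\gamma S_n/(1-\theta)}$. Otherwise it has exact order $e^{-\gamma S_n}$, as without inertia. For the published choice $\xi_n=1/(n+1)$, $\epsilon_n=1/n^2$, $\theta=1/2$, the order jumps from $n^{-\gamma}$ to $n^{-2\gamma}$ at $\gamma=1$. Without square-summability we settle all cases except a critical one, and we characterize the regular tolerances that work for every $\gamma$.

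**Keywords:** inertial extragradient method; safeguard; diminishing stepsizes; strongly pseudomonotone equilibrium problem; exact convergence rate

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb E$, and let $f:\mathbb E\times\mathbb E\to\mathbb R$ vanish on the diagonal of $C$. The equilibrium problem [1] is

$$\text{find } u^*\in C \text{ such that } f(u^*,v)\ge0\ \text{ for all } v\in C. \tag{1}$$

It includes variational inequalities and Nash equilibrium problems. The extragradient method was developed for (1) in [2], under Mastroeni's Lipschitz-type condition [3]. For strongly pseudomonotone $f$, Hieu [4] showed that it converges with any stepsizes satisfying

$$T_1:\ \xi_n\to0,\qquad T_2:\ \sum_n\xi_n=\infty,$$

so that no constant of the problem has to be known.

Inertial methods go back to Polyak [5]. Their convergence is often secured by making the inertial terms summable, following Alvarez and Attouch [6]. Building on [4] and on Vinh and Muu [7], Rehman et al. [8] added an inertial step to Hieu's method and bounded its coefficient by

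$$\min\{\theta,\ \epsilon_n/\|u_n-u_{n-1}\|\},\qquad \sum_n\epsilon_n<\infty .$$

We call this rule the *safeguard*. The paper [8] proves strong convergence, without a rate, and reports that inertia helps in experiments.

With constant stepsizes and linear convergence, a tolerance such as $1/n^2$ is eventually irrelevant. With vanishing stepsizes, the increments $\|u_n-u_{n-1}\|$ may themselves decay polynomially, and so they compete with $\epsilon_n$. This raises a question about the method of [8]: **does the safeguard ever switch off, and how much of the benefit of inertia survives it?**

Earlier rate results do not decide this. Linear rates are known for inertial extragradient methods with self-adaptive stepsizes [9,10], which is a different regime. Hieu [11, Remark 6.8] observed that his rate bound for an inertial regularized algorithm is best when there is no inertia. For smooth unconstrained minimization with small constant steps, it is known that momentum $\theta$ multiplies the effective stepsize by $1/(1-\theta)$ [12,13]. That factor reappears below and is not ours. To our knowledge, however, no earlier result determines when it survives a safeguard.

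We answer the question for bifunctions that are also hypomonotone and for regular parameter sequences (Assumptions 1 and 2). Theorem 1 treats individual runs. Theorem 2 shows that, for square-summable stepsizes, one series decides between the full factor $1/(1-\theta)$ and no gain at all in the worst case. The main tool is a pointwise bound on the speed $\|u_n-u_{n-1}\|/\xi_n$ between consecutive interventions of the safeguard. It holds for every $\theta<1$, with constraints, and without differentiability or monotonicity.

Section 2 collects background and Section 3 contains the analysis. Section 4 treats variational inequalities. Section 5 applies the results to the parameters tested in [8].

## 2. Background

**Definition 1.** Let $\gamma,c>0$ and $\kappa\ge0$. The bifunction $f$ is

(i) *$\gamma$-strongly pseudomonotone* on $C$ if $f(u,v)\ge0$ implies $f(v,u)\le-\gamma\|u-v\|^2$ for $u,v\in C$;

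(ii) *hypomonotone* on $C$ if $f(u,v)+f(v,u)\le\kappa\|u-v\|^2$ for $u,v\in C$;

(iii) of *Lipschitz type* if, for $u\in\mathbb E$ and $v,w\in C$,
$$f(u,w)\le f(u,v)+f(v,w)+c\|u-v\|^2+c\|v-w\|^2 .$$

In (iii) we allow $u\notin C$, because the extrapolated point of the algorithm may leave $C$.

**Lemma 1** ([14, Proposition 12.26]). *Let $h:C\to\mathbb R$ be convex and lower semicontinuous, and let $p$ minimize $h+\frac12\|w-\cdot\|^2$ over $C$. Then $\langle w-p,y-p\rangle\le h(y)-h(p)$ for all $y\in C$.*

The next proof uses Young's device of deleting points from a partition [15].

**Lemma 2.** *Let $f$ satisfy (ii) and (iii) and vanish on the diagonal of $C$. If $x_0,\dots,x_m=x_0$ is a closed polygon in $C$ of length $\ell$, then*
$$\sum_{i<m}f(x_i,x_{i+1})\le3(\kappa+2c)\ell^2 .$$

**Proof.** For $x,y,z\in C$, apply (iii) to the triple $(y,x,z)$ and then use (ii). This gives
$$f(x,y)+f(y,z)\le f(x,z)+(\kappa+2c)(\|x-y\|+\|y-z\|)^2 .$$
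If $m\ge2$, the two sides at some vertex have total length at most $2\ell/m$. Deleting that vertex does not increase the length, and it lowers the sum by at most $4(\kappa+2c)\ell^2/m^2$. Repeat until one vertex remains, and use $\sum_{m\ge2}4/m^2<3$. □

## 3. Convergence Analysis of the Algorithm

**Assumption 1.** Problem (1) has a solution $u^*$, and:

- $f_1$. $f(u,u)=0$ on $C$, and $f$ is $\gamma$-strongly pseudomonotone on $C$.
- $f_2$. $f$ is of Lipschitz type.
- $f_3$. $f(u,\cdot)$ is convex and lower semicontinuous on $C$ for each $u\in\mathbb E$.
- $f_4$. $f$ is hypomonotone on $C$.

By $f_1$, the solution is unique. Condition $f_4$ is not assumed in [8]. It holds for all monotone bifunctions and for the problems of Section 4.

**Algorithm 1** (the method of [8], with the largest permitted inertia).

**Initialization:** Choose $u_{-1},u_0\in C$, $\theta\in(0,1)$, and positive sequences $\{\xi_n\}$, $\{\epsilon_n\}$.

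**Iterative steps:** Put $d_n=u_n-u_{n-1}$ and $\theta_n=\min\{\theta,\epsilon_n/\|d_n\|\}$, with $\theta_n=\theta$ if $d_n=0$. Put $w_n=u_n+\theta_nd_n$.

**Step 1:** $v_n=\arg\min_{y\in C}\{\xi_nf(w_n,y)+\frac12\|w_n-y\|^2\}$.

**Step 2:** $u_{n+1}=\arg\min_{y\in C}\{\xi_nf(v_n,y)+\frac12\|w_n-y\|^2\}$.

We omit the stopping test of [8], which only truncates a run. An index $n$ is **active** if $\theta_n<\theta$. A run is **released** if it has only finitely many active indices.

**Assumption 2.** Conditions $T_1$ and $T_2$ hold, $\sum_n\epsilon_n<\infty$, and:

- $T_3$. $1\le\xi_n/\xi_{n+1}\le1+O(1/n)$ for all large $n$.
- $T_4$. With $\eta_n=\epsilon_n/\xi_n$, the limit $\alpha=\lim_n\xi_n^{-1}\log(\eta_n/\eta_{n+1})$ exists in $[0,\infty]$.

Both assumptions are in force throughout this section. Set
$$\Gamma=\frac{\gamma}{1-\theta},\qquad S_n=\sum_{k<n}\xi_k,\qquad V_n=\sum_{k<n}\xi_k^2,\qquad \Lambda_n=\sum_{k<n}\epsilon_ke^{\gamma S_k}.$$

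**Remark 1.** We have $V_n=o(S_n)$ and, by the Stolz–Cesàro theorem,
$$S_n^{-1}\log(1/\eta_n)\to\alpha. \tag{2}$$
Since $\sum_n\xi_ne^{-aS_n}<\infty$ for every $a>0$, it follows that $\Lambda_\infty<\infty$ whenever $\alpha>\gamma$.

The letter $M$ denotes positive constants that depend only on $\gamma,c,\kappa,\theta$ and the two parameter sequences. It may change from line to line. "Large" means beyond a threshold with the same dependence. Constants in $O(\cdot)$ may also depend on the run. We write
$$\phi_n=\|u_n-u^*\|^2,\quad \delta_n=\phi_n-\phi_{n-1},\quad e_n=\frac{\|d_n\|^2}{\xi_n},\quad g_n=-f(u_n,u^*)\ge0,\quad \mu_n=\frac{2\gamma\xi_n}{1+4\gamma\xi_n}.$$

**Lemma 3.** *For large $n$ and all $y\in C$,*
$$\langle\theta_nd_n-d_{n+1},\,y-u_{n+1}\rangle\le\xi_n\big[f(u_{n+1},y)+c\|y-u_{n+1}\|^2+\|d_n\|^2+\|d_{n+1}\|^2\big], \tag{3}$$
$$\delta_{n+1}\le\theta_n\delta_n+2\|d_n\|^2-\mu_n\phi_{n+1}, \tag{4}$$
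$$2\xi_ng_{n+1}\le-\delta_{n+1}+\theta\delta_n^++2c\xi_n\phi_{n+1}+3(\|d_n\|^2+\|d_{n+1}\|^2). \tag{5}$$

**Proof.** Write $w,v,u,\xi$ for $w_n,v_n,u_{n+1},\xi_n$, and put $\Delta=\|w-v\|^2+\|v-u\|^2$. Lemma 1 and $f_2$ give
$$\langle w-u,y-u\rangle\le\xi[f(v,y)-f(v,u)], \tag{6}$$
$$\langle w-v,u-v\rangle\le\xi[f(w,u)-f(w,v)]\le\xi f(v,u)+c\xi\Delta .$$
Adding these,
$$\langle w-u,y-u\rangle+\langle w-v,u-v\rangle\le\xi f(v,y)+c\xi\Delta. \tag{7}$$

With $y=v$ we get $\|v-u\|^2\le c\xi\Delta\le c\xi(2\|w-u\|^2+3\|v-u\|^2)$. Since $w-u=\theta_nd_n-d_{n+1}$, for $c\xi\le1/6$ this yields
$$\|v-u\|^2\le8c\xi(\|d_n\|^2+\|d_{n+1}\|^2).$$
Applying $f_2$ to the triple $(v,u,y)$ in (6) now proves (3), once $8c^2\xi\le1$.

With $y=u^*$, inequality (7) and $f_1$ give
$$\phi_{n+1}+(1-2c\xi)\Delta+2\gamma\xi\|v-u^*\|^2\le\|w-u^*\|^2 .$$
Also $\frac12\|v-u\|^2+2\gamma\xi\|v-u^*\|^2\ge\mu_n\phi_{n+1}$. Hence
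$$(1+\mu_n)\phi_{n+1}\le\|w-u^*\|^2=\phi_n+\theta_n\delta_n+\theta_n(1+\theta_n)\|d_n\|^2, \tag{8}$$
which proves (4).

Finally, take $y=u^*$ in (3). Using $2\langle w-u,u^*-u\rangle\ge\phi_{n+1}-\|w-u^*\|^2$, the identity in (8), and $2\xi\le1$, we obtain (5). □

The next lemma is an inertial counterpart of two classical facts about convex gradient flows: the smoothing estimate and the monotonicity of the speed [16]. Put
$$\sigma(k,N)=\sum_{n=k}^N\xi_n,\qquad W(k,N)=\sum_{n=k}^Ne_n .$$

**Lemma 4.** *There is $\tau\in(0,1]$ such that, for all large $k\le N$ with $\sigma(k,N)\le4\tau$:*

*(i) $W(k,N)\le M(e_k+g_k+\phi_k)$;*

*(ii) if none of $k,\dots,N-1$ is active, then $\sigma(k,N)\,\|d_N\|^2/\xi_N^2\le M\,W(k,N)$.*

**Proof.** Fix $N$, and write $\sigma_n=\sigma(n,N)$, $W_n=W(n,N)$ and $X_n=u_N-u_n$. By Cauchy–Schwarz,
$$\|X_n\|\le\sum_{l=n+1}^N\|d_l\|\le\sqrt{\sigma_nW_n}.$$

Take $y=u_n$ in (3). Its left side is at least $(1-\frac\theta2)\|d_{n+1}\|^2-\frac\theta2\|d_n\|^2$. Divide by $\xi_n$ and sum over $k\le n<N$. Using $T_3$ and $\|d_n\|^2\le\sigma_ke_n$, we obtain
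$$\Big(1-\frac\theta2-\frac Mk\Big)(W_k-e_k)-\frac\theta2W_k\le\sum_{n=k}^{N-1}f(u_{n+1},u_n)+(c+2)\sigma_kW_k .$$
The closed polygon $u_N,u_{N-1},\dots,u_k,u_N$ has length at most $2\sqrt{\sigma_kW_k}$. Lemma 2 therefore gives
$$\big(1-\theta-M(\sigma_k+1/k)\big)W_k\le e_k-f(u_k,u_N). \tag{9}$$
This also holds, trivially, for $k=N$.

(i) By $f_2$,
$$-f(u_k,u_N)\le g_k-g_N+c\|X_k\|^2+c\phi_N\le g_k+M(\phi_k+\sigma_kW_k).$$
Insert this in (9) and take $\tau$ small.

(ii) Let $k\le m\le n<N$, so that $\theta_n=\theta$. Combine (9) at the index $n+1$ with (3) at $y=u_N$. Use $\|X_{n+1}\|^2\le\sigma_mW_{n+1}$, $W_{n+1}=W_n-e_n$ and $\xi_n\le2\xi_{n+1}$. The result is
$$\big(1-\theta-M(\sigma_m+1/m)\big)\xi_nW_n\le\langle d_{n+1}-\theta d_n,X_{n+1}\rangle+M(\|d_n\|^2+\|d_{n+1}\|^2). \tag{10}$$
Decrease $\tau$ so that the coefficient on the left is at least $(1-\theta)/2$.

Since $X_n=X_{n+1}+d_{n+1}$ and $X_N=0$, the inner products in (10), summed over $m\le n<N$, equal
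$$(1-\theta)\sum_n\langle d_{n+1},X_{n+1}\rangle-\theta\langle d_m,X_m\rangle+\theta\sum_n\langle d_n,d_{n+1}\rangle .$$
We have $2\langle d_{n+1},X_{n+1}\rangle\le\|X_n\|^2-\|X_{n+1}\|^2$ and $\sum_{n=m}^N\|d_n\|^2\le\xi_mW_m$. So the last display is at most
$$\Big(\frac{1-\theta}2\sigma_m+\sqrt{\xi_m\sigma_m}+\xi_m\Big)W_m .$$

Put $I_m=\sum_{n=m}^N\xi_nW_n$ and $\lambda_m=\xi_m/\sigma_m$. Summing (10), and noting that $\xi_NW_N=\|d_N\|^2\le\xi_mW_m$, we get
$$I_m\le\tfrac12(1+\rho_m)\sigma_mW_m,\qquad \rho_m=M(\sqrt{\lambda_m}+\sigma_m+1/m).$$
Consequently,
$$I_{m+1}=I_m-\lambda_m\sigma_mW_m\le I_m\exp(-2\lambda_m+2\lambda_m\rho_m).$$
On the other hand, $\lambda_m\le2/3$ for $m<N$, so
$$\sigma_{m+1}/\sigma_m=1-\lambda_m\ge\exp(-\lambda_m-2\lambda_m^2).$$
Thus
$$\frac{I_{m+1}}{\sigma_{m+1}^2}\le\frac{I_m}{\sigma_m^2}\exp(2\lambda_m\rho_m+4\lambda_m^2). \tag{11}$$

By $T_3$, $\xi_n\ge\xi_m/M$ for $m\le n\le2m$. Hence $\lambda_m\le M(1/m+1/(N-m))$. Also $\sum_m\lambda_m\sigma_m\le4\tau$. The exponents in (11) therefore have sum at most $M$, and
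$$\frac{\|d_N\|^2}{\xi_N^2}=\frac{I_N}{\sigma_N^2}\le M\frac{I_k}{\sigma_k^2}\le M\frac{W_k}{\sigma_k}.\qquad\square$$

Fix this $\tau$. We now group the iterations into blocks. Take $n_0$ large, with $\xi_{n_0}\le\tau/2$. Let $n_{j+1}$ be the least index with $\tau_j:=S_{n_{j+1}}-S_{n_j}\ge\tau$. Put $B_j=\{n_j,\dots,n_{j+1}-1\}$ and $h_j=\xi_{n_j}$. Then $\tau\le\tau_j\le2\tau$. Since $\tau h_{j+1}\le\sum_{n\in B_j}\xi_n^2$,
$$\sum_{l\le j}h_l\le M(1+V_{n_j}). \tag{12}$$
Define
$$\Phi_j=\phi_{n_j},\qquad K_j=\sum_{n\in B_j}e_n,\qquad H_j=\sum_{n\in B_j}\theta_n\xi_n,\qquad U_j=\sum_{n\in B_j\text{ active}}\xi_n .$$

**Lemma 5.** *There are constants $M_0,M_1$ with the following property. Put*
$$A_j=\max\{2\gamma(\tau_j+H_j),\ 2\Gamma\tau_j-M_0U_j\}.$$
*Let $i$ be large, and let $\{R_j\}_{j\ge i}$ be a positive sequence with*
$$R_i\ge\Phi_{i-1}+K_{i-1}+\Phi_i+K_i,\qquad R_{j+1}=R_j\exp(-A_j+M_1h_{j-1}).$$
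*Then $K_j+\max_{n\in B_j}\phi_n\le MR_j$ for all $j\ge i$.*

We call such a sequence a *majorant* of the run.

**Proof.** Put $D_j=\delta_{n_j}^+$, so that $D_j\le\Phi_j$. We first prove
$$D_{j+1}\le Mh_j(\Phi_j+K_j), \tag{13}$$
$$K_{j+1}\le M(\Phi_j+h_jK_j), \tag{14}$$
$$\Phi_{j+1}\le e^{-A_j}\Phi_j+M(h_j\Phi_j+h_jK_j+D_j). \tag{15}$$

Fix $j$. Set $z_{n_j}=D_j$ and $z_{n+1}=\theta z_n+2\|d_n\|^2$ for $n\in B_j$. By (4), $\delta_n^+\le z_n$. Moreover,
$$Z:=\sum_{n=n_j}^{n_{j+1}}z_n\le M(D_j+h_jK_j),\qquad \max_{n\in B_j}\phi_n\le\Phi_j+Z\le M(\Phi_j+h_jK_j). \tag{16}$$
Since $|B_j|\ge\tau/h_j$, the bound $z_{n_{j+1}}\le\theta^{|B_j|}\Phi_j+2h_jK_j$ proves (13).

Sum (5) over $n_j\le n\le n_{j+1}-2$ and use (16). This gives
$$\sum_{k\in B_j\setminus\{n_j\}}\xi_kg_k\le M(\Phi_j+h_jK_j).$$
For each such $k$, Lemma 4(i) gives $K_{j+1}\le M(e_k+g_k+\phi_k)$. Average these inequalities with the weights $\xi_k$, whose sum is at least $\tau/2$. This proves (14).

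For (15), set $b_{n_j-1}=0$ and $b_n=\mu_n+\theta_nb_{n-1}$ for $n\in B_j$. By $T_3$ and induction, $b_n\le M\xi_n$. Iterating (4) gives
$$\delta_{n+1}\le z_{n+1}-\sum_{k=n_j}^n\theta_{k+1}\cdots\theta_n\,\mu_k\phi_{k+1}.$$
The coefficients of the $\phi_{k+1}$ add up to $b_n$, and $\phi_{k+1}\ge\phi_{n+1}-Z$. Hence
$$(1+b_n)\phi_{n+1}\le\phi_n+z_{n+1}+b_nZ.$$
With $b=\sum_{n\in B_j}b_n$, it follows that
$$\Phi_{j+1}\le\Phi_j\exp(-b+Mh_j)+MZ .$$
We bound $b$ in two ways. Since $b_{n-1}\ge\mu_{n-1}\ge\mu_n$ for $n>n_j$,
$$b\ge2\gamma(\tau_j+H_j)-Mh_j .$$
Summing the recursion for $b_n$ also gives
$$b=\sum\mu_n+\theta\sum b_{n-1}-\sum(\theta-\theta_n)b_{n-1}\ge2\gamma\tau_j+\theta b-Mh_j-MU_j .$$
So $b\ge A_j-Mh_j$ for a suitable $M_0$, and (15) follows.

Now fix one $M\ge1$ valid in (13)–(15). Put
$$\omega=e^{4\Gamma\tau},\quad M_2=2M\omega,\quad M_3=M\omega(1+M_2),\quad M_1=M\omega(1+M_2+M_3).$$
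Since $H_j\le\theta\tau_j$ and $\gamma(1+\theta)\le\Gamma$, we have $A_j\le4\Gamma\tau$. Hence $R_j\le\omega R_{j+1}$. We claim that
$$\Phi_j\le R_j,\qquad K_j\le M_2R_j,\qquad D_j\le M_3h_{j-1}R_j\qquad(j\ge i).$$
At $j=i$ this follows from (13) and the choice of $R_i$. Suppose it holds at $j$, and take $i$ so large that $M_2h_i\le1$. Then (14) and (13) give the second and third bounds at $j+1$. Inequality (15) gives
$$\Phi_{j+1}\le R_je^{-A_j}(1+M_1h_{j-1})\le R_{j+1}.$$
This proves the claim, and (16) completes the proof. □

If $\alpha<\infty$, then $T_4$ gives, for large $j$,
$$M^{-1}\le\frac{\eta_n}{\eta_{n_j}}\le M\quad(n\in B_j\cup B_{j+1}),\qquad \log\frac{\eta_{n_j}}{\eta_{n_{j+1}}}=(\alpha+o(1))\tau_j. \tag{17}$$

**Lemma 6.** *Let $\alpha<\Gamma$. There is $x_*>0$ such that a run is released whenever one of its majorants satisfies $x_j:=\sqrt{R_j}/\eta_{n_j}\le x_*$ for one large $j$.*

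**Proof.** An active index satisfies $\|d_n\|/\xi_n>\eta_n$, and so $e_n>\xi_n\eta_n^2$. By Lemma 5 and (17), $U_j\le Mx_j^2$. Therefore
$$\log(x_{j+1}/x_j)\le-(\Gamma-\alpha+o(1))\tau_j+Mx_j^2,$$
where the $o(1)$ term does not depend on the run. If $x_*$ is small enough, then $x_j\le x_*$ at a large $j$ forces $x_j\to0$.

Suppose that $N\in B_{j+1}$ is active. Cut the interval $\{n_j,\dots,N\}$ after each active index. Each piece $\{k,\dots,N'\}$ has $N'$ as its only active index. Lemma 4(ii) gives
$$\sigma(k,N')\,\eta_{N'}^2\le MW(k,N').$$
Summing over the pieces and using (17),
$$\tau\,\eta_{n_j}^2\le M(K_j+K_{j+1})\le M\eta_{n_j}^2(x_j^2+x_{j+1}^2).$$
Since $x_j\to0$, this is possible for only finitely many $j$. □

All our lower bounds come from the problem
$$C=\mathbb E=\mathbb R,\qquad f(u,v)=\gamma u(v-u),\qquad u^*=0, \tag{18}$$
which satisfies Assumption 1. Here $u_{n+1}=a_nw_n$, where
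$$a_n=1-\gamma\xi_n+\gamma^2\xi_n^2\ge e^{-\gamma\xi_n}.$$
Put $\Pi_n=\prod_{k<n}a_k\ge e^{-\gamma S_n}$. Without inertia, the $n$th iterate would be $\Pi_nu_0$.

**Lemma 7.** *Consider problem (18).*

*(i) Every run satisfies $|u_n/\Pi_n-u_0|\le\Lambda_n$. If $|u_0|>\Lambda_\infty$, then $|u_n|\ge(|u_0|-\Lambda_\infty)e^{-\gamma S_n}$ and $\theta_n\to0$.*

*(ii) Some run satisfies $\liminf_n|u_n|\exp(\Gamma S_n+MV_n)>0$.*

**Proof.** (i) We have
$$|u_{n+1}/\Pi_{n+1}-u_n/\Pi_n|=\theta_n|d_n|/\Pi_n\le\epsilon_ne^{\gamma S_n},$$
which gives both estimates.

Next, $\Lambda_\infty<\infty$ implies $\eta_ne^{\gamma S_n}\to0$. For $\alpha=\infty$ this follows from (2). For $\alpha<\infty$, (17) gives $\eta_ne^{\gamma S_n}\le M\sum_{k\in B_j}\epsilon_ke^{\gamma S_k}$ when $n\in B_j$.

For large $n$ we have $|d_{n+1}|\ge\xi_n(\frac\gamma2|u_n|-\eta_n)$. Hence, for all sufficiently large $n$,
$$\theta_{n+1}\le\frac{\eta_{n+1}}{\frac\gamma2|u_n|-\eta_n}\to0 .$$

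(ii) Fix a large $m$. For small initial data no index below $m$ is active. The map $(u_{-1},u_0)\mapsto(u_{m-1},u_m)$ is then linear, and it is invertible because each step has determinant $\theta a_n>0$. So some run has $u_{m-1}=u_m>0$.

For this run put $t_n=u_{n-1}/u_n-1$. Then $t_m=0$ and
$$1+t_{n+1}=\frac1{a_n(1-\theta_nt_n)} .$$
If $0\le t_n\le2\Gamma\xi_n$, then $u_{n+1}>0$ and
$$0\le t_{n+1}\le\gamma\xi_n+\theta t_n+M\xi_n^2\le(1+\theta)\Gamma\xi_n+M\xi_n^2\le2\Gamma\xi_{n+1}.$$
By induction these inequalities hold for all $n\ge m$. Summing gives $\sum_{k=m}^nt_k\le\Gamma S_n+MV_n$. Finally, $u_n\ge u_m\exp(-\sum_{k=m}^nt_k)$. □

**Theorem 1.** *Under Assumptions 1 and 2, every run of Algorithm 1 has the following properties.*

*(i) $\|u_n-u^*\|=O(\exp(-\gamma S_n+MV_n))$.*

*(ii) If the run is released, then $\|u_n-u^*\|=O(\exp(-\Gamma S_n+MV_n))$.*

*(iii) If $\alpha<\Gamma$, the run is released if and only if $\|u_n-u^*\|=o(\epsilon_n/\xi_n)$.*

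**Proof.** We always have $A_j\ge2\gamma\tau_j$. For a released run, eventually $U_j=0$ and $A_j\ge2\Gamma\tau_j$. Lemma 5 and (12) give (i) and (ii).

In (iii), necessity follows from (ii) and (2). Conversely, suppose $\phi_n=o(\eta_n^2)$. By (14) and (17),
$$K_{j+1}/\eta_{n_{j+1}}^2\le o(1)+Mh_jK_j/\eta_{n_j}^2 .$$
Since $h_j\to0$, this gives $K_j=o(\eta_{n_j}^2)$. For sufficiently large $i$ we may therefore start a majorant at $R_i=x_*^2\eta_{n_i}^2$. Lemma 6 applies. □

In the next theorem, $\gamma$, $\theta$ and the parameter sequences are fixed. "Every run" refers to all problems satisfying Assumption 1 with modulus $\gamma$, and to all starting points. The *worst-case order* is $r_n$ if every run has error $O(r_n)$ and some run has $\liminf_n\|u_n-u^*\|/r_n>0$.

**Theorem 2.** *Let Assumption 2 hold, and suppose that $\sum_n\xi_n^2<\infty$. The following are equivalent:*

*(a) $\sum_n\epsilon_ne^{\gamma S_n}=\infty$;*

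*(b) every run is released;*

*(c) every run satisfies $\|u_n-u^*\|=O(e^{-\gamma S_n/(1-\theta)})$;*

*(d) every run satisfies $\|u_n-u^*\|=o(e^{-\gamma S_n})$.*

*The worst-case order is $e^{-\gamma S_n/(1-\theta)}$ if these conditions hold, and $e^{-\gamma S_n}$ if they fail.*

**Proof.** (a)⇒(b). By Remark 1, $\alpha\le\gamma<\Gamma$. Suppose some run is not released, and fix a majorant starting at $i$. Lemma 6 gives $x_j>x_*$ for all large $j$.

We have $K_j=\sum_{n\in B_j}\xi_n(\|d_n\|/\xi_n)^2$. By Chebyshev's inequality, the indices $n\in B_j$ with
$$\|d_n\|/\xi_n\le\sqrt{2K_j/\tau}$$
have total stepsize at least $\tau/2$. At these indices, Lemma 5 and (17) give $\theta_n\ge\min\{\theta,1/(Mx_j)\}$. Since $x_j>x_*$, we conclude that
$$H_j\ge1/(Mx_j).$$

Define
$$Y_j=\sqrt{R_j}\,\exp\Big(\gamma S_{n_j}-\frac{M_1}2\sum_{l=i}^{j-1}h_{l-1}\Big).$$
Since $A_j\ge2\gamma(\tau_j+H_j)$, we have $Y_{j+1}\le Y_je^{-\gamma H_j}$. Also $H_j\le2\tau$, and $\sum_lh_l<\infty$ by (12). Thus, for large $j$,
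$$Y_j-Y_{j+1}\ge\frac{Y_jH_j}M\ge\frac{\eta_{n_j}e^{\gamma S_{n_j}}}M\ge\frac1M\sum_{n\in B_j}\epsilon_ne^{\gamma S_n}.$$
The left side is summable because $Y_j>0$. This contradicts (a).

Theorem 1(ii) gives (b)⇒(c), and (c)⇒(d) is immediate. If (a) fails, Lemma 7(i) supplies a run violating (d). The worst-case orders follow from Theorem 1(i),(ii) and Lemma 7. □

Without inertia, (8) and the scalar iterates $\Pi_nu_0$ show that the worst-case order for these stepsizes is $e^{-\gamma S_n}$. So if the series converges, inertia leaves the worst-case order unchanged.

**Corollary 1.** *Let Assumption 2 hold, with no condition on $\sum_n\xi_n^2$.*

*(i) If $\alpha<\gamma$, every run is released and has error at most $\exp(-(\Gamma+o(1))S_n)$. The exponent $\Gamma$ cannot be increased.*

*(ii) If $\alpha>\gamma$, every run has error at most $\exp(-(\gamma+o(1))S_n)$. Some run has $\theta_n\to0$ and error at least $e^{-\gamma S_n}$.*

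*(iii) Every run is released, for every $\gamma>0$, if and only if $\alpha=0$. For any stepsizes satisfying $T_1$–$T_3$, this is achieved by*
$$\epsilon_n=\frac{\xi_n}{(1+S_{n+1})^2}. \tag{19}$$

**Proof.** If $\alpha<\gamma$, Theorem 1(i) and (2) give $\|u_n-u^*\|=o(\eta_n)$. Theorem 1(iii),(ii) and Lemma 7(ii) then prove (i). Part (ii) follows from Theorem 1(i), Remark 1 and Lemma 7(i) with $|u_0|\ge\Lambda_\infty+1$. Together, (i) and (ii) give the equivalence in (iii).

For (19), we have $\sum_n\epsilon_n\le\int_0^\infty(1+t)^{-2}\,dt=1$ and
$$0\le\log(\eta_n/\eta_{n+1})\le2\xi_{n+1}/(1+S_{n+1}).$$
Hence $\alpha=0$. □

## 4. Application to Variational Inequality Problems

**Assumption 3.** The operator $G:\mathbb E\to\mathbb E$ is $L$-Lipschitz. There is $u^*\in C$ with $\langle G(u^*),v-u^*\rangle\ge0$ for all $v\in C$. Moreover, for $u,v\in C$,
$$\langle G(u),v-u\rangle\ge0\ \Longrightarrow\ \langle G(v),u-v\rangle\le-\gamma\|u-v\|^2 .$$

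**Corollary 2.** *Under Assumption 2, Theorems 1 and 2 and Corollary 1 hold, with Assumption 3 in place of Assumption 1, for the iteration*
$$w_n=u_n+\theta_nd_n,\qquad v_n=P_C(w_n-\xi_nG(w_n)),\qquad u_{n+1}=P_C(w_n-\xi_nG(v_n)),$$
*where $P_C$ is the metric projection and $\theta_n$ is as in Algorithm 1.*

**Proof.** This is Algorithm 1 for $f(u,v)=\langle G(u),v-u\rangle$. Conditions $f_1$ and $f_3$ are immediate. Further,
$$f(u,w)-f(u,v)-f(v,w)=\langle G(u)-G(v),w-v\rangle,$$
$$f(u,v)+f(v,u)=\langle G(u)-G(v),v-u\rangle .$$
So $f_2$ and $f_4$ hold with $c=L/2$ and $\kappa=L$. The lower bounds remain available because (18) is the case $G(u)=\gamma u$. □

Adding $h(v)-h(u)$ to $f$ changes neither of these two expressions. The results therefore also cover mixed variational inequalities with a finite, lower semicontinuous convex term $h$, provided the resulting bifunction is strongly pseudomonotone and a solution exists.

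## 5. The Parameters of the Computational Experiment

The experiments in [8] use inertia $1/2$, which we take as the cap $\theta$, together with $\epsilon_n=1/n^2$ and five stepsize sequences. The value of $\epsilon_0>0$ is immaterial. Both test bifunctions in [8] are monotone, so $f_4$ holds for them.

Table 1 follows from Theorem 2 and Corollary 1. Its entries are proved worst-case rates over problems of modulus $\gamma$. A particular problem may converge faster.

**Table 1.** Algorithm 1 with $\theta=1/2$ and $\epsilon_n=1/n^2$.

| $\xi_n$ | $\alpha$ | Modulus | Is every run released? | Worst-case error |
|---|---|---|---|---|
| $\frac1{(n+1)\log(n+3)}$ | $\infty$ | any | no | $(\log n)^{-\gamma}$ |
| $\frac1{n+1}$ | $1$ | $\gamma<1$ | no | $n^{-\gamma}$ |
| $\frac1{n+1}$ | $1$ | $\gamma\ge1$ | yes | $n^{-2\gamma}$ |
| $\frac{\log(n+3)}{n+1}$ | $0$ | any | yes | $\exp(-\gamma\log^2n)$ |
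| $\frac1{\sqrt{n+1}}$ | $0$ | any | yes | $\exp(-(4\gamma+o(1))\sqrt n)$ |
| $\frac1{\log(n+3)}$ | $0$ | any | yes | $\exp(-(2\gamma+o(1))\,n/\log n)$ |

**Remark 2.**

1. For $\xi_n=1/(n+1)$ and $\epsilon_n=(n+1)^{-p}$ with $p>1$, the worst-case order is $n^{-\gamma}$ if $\gamma<p-1$, and $n^{-\gamma/(1-\theta)}$ if $\gamma\ge p-1$. Every such polynomial tolerance therefore cancels the worst-case gain for small moduli.

2. The tolerance (19) uses no constant of the problem. It improves the first two rows of Table 1 to $(\log n)^{-2\gamma}$ and $n^{-2\gamma}$.

3. At the threshold, the gain can arrive very late. In the third row with $\gamma=1$, we have $\Lambda_n=O(\log n)$. By Lemma 7(i), the error on (18) stays above half the non-inertial error for a number of iterations that is exponential in $|u_0|$.

## 6. Conclusions

Under Assumptions 1 and 2, the tolerance in the safeguard determines the worst-case rate of the inertial extragradient method. For square-summable stepsizes, divergence of $\sum_n\epsilon_ne^{\gamma S_n}$ is equivalent to the safeguard switching off in every run. It is also equivalent to any improvement in the worst-case order over the non-inertial method. The tolerance (19) secures the full improvement for every modulus.

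Two cases are not settled here. One is the critical case $\alpha=\gamma$ when $\sum_n\xi_n^2$ and $\sum_n\epsilon_ne^{\gamma S_n}$ both diverge. The other is the case of bifunctions that are not hypomonotone.
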